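# The Price of Gradient Updates in Test-Time Training: How Much of the Bayes-Optimal Subspace Gain Is Attainable

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time training (TTT) often takes gradient steps inside a small parameter subspace. In a linear-Gaussian model, Wakayama (2026) identified the $k$-dimensional subspace that permits the largest reduction in query risk. That reduction comes from projecting the posterior mean, which is generally not what gradient descent computes. We determine how much of it gradient descent can achieve. Let $m$ be the rank of the recoverable query signal and $\kappa$ the condition number of the prompt kernel. We show that: (1) TTT in the Bayes-optimal subspace can lose a factor of order $\kappa$; (2) on explicit instances with an isotropic prior, every $k$-dimensional subspace loses a factor of at least $\pi^{-2}\log^2(m/k)$; and (3) a different subspace design matches this bound and never loses more than $(\pi^{-1}\log\log(e\kappa)+7)^2$. The worst-case loss is therefore

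$$\Big(\tfrac1\pi\log\min\{m/k,\ \log(e\kappa)\}+O(1)\Big)^2,$$

uniformly in all three parameters.

## 1 Introduction

A TTT procedure must decide which parameter directions may move in response to a prompt. Wakayama (2026) treats this as a Bayesian design problem. Among all estimators confined to $k$ directions, the best one uses the leading eigenspace of a query-weighted information matrix $\mathcal I_Q$. This gives both a design rule and a benchmark for restricted updates.

The estimator behind that benchmark may read the prompt along one set of directions and write its correction along another. Gradient descent cannot separate the two, because it observes only the derivatives along the directions it updates. We ask: (i) *does TTT perform well in the Bayes-optimal subspace*, (ii) *can it reach the benchmark in another subspace*, and (iii) *what is the best guarantee that any design can offer*?

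The answers are as follows.

- **(C1)** With two parameters and one query, TTT in the Bayes-optimal subspace can achieve less than an $8/\kappa$ fraction of the benchmark (Prop. 3.1).
- **(C2)** There are instances on which no subspace achieves more than a $\pi^2/\log^2(m/k)$ fraction (Thm. 4.1). The barrier persists under evidence-based step selection when $k=1$, and asymptotically for large $k$ (Prop. 4.2).
- **(C3)** A greedy design matches this barrier, including its leading constant. It also has the optimal, doubly logarithmic dependence on $\kappa$ (Thm. 5.1, Cor. 5.2).

### 1.1 Related Work

**Low-rank Bayesian inference.** Optimal low-rank posterior means are studied by Spantini et al. (2015, 2017) and Carere and Lie (2025). Under the posterior-precision loss of Spantini et al. (2015), the optimum has the symmetric form considered below, so no gap arises. For general weights, Zahm et al. (2020) and Otto et al. (2022) optimize over oblique projections, which use separate reading and writing spaces. Lie et al. (2026) bound the error of reduced models built from such pairs of spaces. To our knowledge, the worst-case cost of requiring a symmetric update had not been determined.

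**Triangular truncation.** The norm of triangular truncation on $N\times N$ matrices is asymptotic to $\pi^{-1}\log N$ (Angelos et al., 1992). Kahan (1973) and Pokrzywa (1981) give related spectral inequalities. Our hard instance adapts McIntosh's (1972) device of combining a Hilbert-type matrix with a geometric diagonal. Our upper bound uses the measurement of Fuchs and Caves (1995), a duality in the spirit of Arveson's (1975) distance formula, a Carleman-type resolvent estimate, and an argument modeled on Levinson's (1940) log-log theorem. We prove the versions we need.

## 2 Setup: corrections, updates, and gain

We use the model of Wakayama (2026, Assumption 8.1), with the noise variance scaled to one.

**Assumption 2.1 (Linear-Gaussian correction model).** The latent correction is $u\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, where $\Sigma\succ0$. The prompt residuals are $r=Ju+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N(0,I_n)$. Query error is measured by $\|v\|_Q^2=v^\top Qv$, where $Q\succeq0$.

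The posterior covariance is $S=(\Sigma^{-1}+J^\top J)^{-1}$ and the posterior mean is $\bar u=SJ^\top r$. Set $\mathcal I=\operatorname{Var}(\bar u)$ and $\mathcal I_Q=Q^{1/2}\mathcal IQ^{1/2}$. Let $m=\operatorname{rank}\mathcal I_Q\le n$. Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $J\Sigma J^\top$.

**Gain.** The gain of an estimator $\hat u(r)$ is its risk reduction relative to making no update:

$$\Gamma(\hat u)=\mathbb E\|u\|_Q^2-\mathbb E\|\hat u-u\|_Q^2=\mathbb E\|\bar u\|_Q^2-\mathbb E\|\hat u-\bar u\|_Q^2. \tag{1}$$

By Wakayama (2026, Thm. 8.2), the largest gain of an estimator with values in a $k$-dimensional subspace is

$$\mathsf B_k=\lambda_1(\mathcal I_Q)+\dots+\lambda_k(\mathcal I_Q).$$

It is attained on the *Bayes subspace*, the image of the top-$k$ eigenspace of $\mathcal I_Q$ under $Q^{-1/2}$. The inverse is a pseudoinverse when $Q$ is singular.

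**Gradient updates.** Given a basis $A$ of the update subspace, TTT starts from $\theta_0=0$ and iterates

$$\theta_{t+1}=\theta_t+\rho A^\top J^\top(r-JA\theta_t).$$

The step size is *stable* if $0<\rho$ and $\rho\|JA\|^2<1$. After $T$ steps, the correction is

$$A\theta_T=MJ^\top r,\qquad M=\rho A\sum_{t<T}(I-\rho A^\top J^\top JA)^tA^\top. \tag{2}$$

The matrix $M$ is symmetric. It remains so under deterministic step-size and momentum schedules, a fixed quadratic penalty, and a fixed symmetric preconditioner. The estimator attaining $\mathsf B_k$ also has the form $MJ^\top r$ with $\operatorname{rank}M\le k$, but its matrix need not be symmetric.

Write $\Gamma(M)$ for the gain of $MJ^\top r$, and define

$$\overline{\mathsf G}_k=\sup_{\substack{M=M^\top\\ \operatorname{rank}M\le k}}\Gamma(M),\qquad \mathsf G_k=\max_{\substack{0\preceq M\preceq S\\ \operatorname{rank}M\le k}}\Gamma(M).$$

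Then $\mathsf G_k\le\overline{\mathsf G}_k\le\mathsf B_k$. Like the Bayes subspace, the designs may depend on $(J,\Sigma,Q)$. The quantity $\overline{\mathsf G}_k$ bounds all the methods just listed, while $\mathsf G_k$ is achieved by plain gradient descent.

**Lemma 2.2 (Realization by stable TTT).** For every $T\ge1$, there are a basis with at most $k$ columns and a stable step size for which (2) has gain $\mathsf G_k$. The basis can be taken orthonormal if $k=1$ or if $\dim(\ker J\cap\ker Q)\ge k$.

The last condition holds whenever $p\ge n+\operatorname{rank}Q+k$.

**Notation.** We write $s_1(Y)\ge s_2(Y)\ge\cdots$ for singular values. The operator, Frobenius and nuclear norms are $\|Y\|$, $\|Y\|_F$ and $\|Y\|_*$. Logarithms are natural, and $\log_+=\max(\log,0)$.

## 3 Does TTT work in the Bayes subspace?

**Proposition 3.1 (A loss of order $\kappa$).** For $\kappa\ge1$, take $\Sigma=I_2$, $J=\operatorname{diag}(\sqrt\kappa,1)$, and $Q=j_xj_x^\top$ with $j_x=(1,\sqrt\kappa)^\top$. Then $\mathsf G_1=\mathsf B_1>\kappa/2$. However, TTT in the one-dimensional Bayes subspace has gain less than $4$ for every step size and horizon.

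Both numerical bounds continue to hold for $Q=j_xj_x^\top+\epsilon I$ with sufficiently small $\epsilon>0$.

Here the Bayes subspace is spanned by $j_x$, whereas gradient descent attains the benchmark along $Sj_x$.

> **Takeaway (C1): the design must account for the optimizer.** A direction that represents the optimal correction can still be a poor direction in which to learn it.

## 4 A barrier for every update subspace

The preceding failure can be repaired by changing the subspace. With many queries, there is a loss that no such change removes.

**Theorem 4.1 (Unattainability of the Bayes gain).** For all integers $N,k\ge1$, there is an instance with $\Sigma=I$, $Q\succ0$, $n=p=m=kN$, and $\log(e\kappa)\le5N$, such that

$$\mathsf B_k>\frac{k}{\pi^2}\log^2(N+1),\qquad \overline{\mathsf G}_\ell\le\ell\quad\text{for every }\ell\ge1.$$

Both inequalities persist after appending any number of independent parameters on which $J$ and $Q$ vanish.

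In this instance, the recoverable signal is nearly the upper triangular part of a contraction $Z$. Every symmetric update has the same inner product with the signal as with $Z$. It therefore gains nothing from the logarithmically large singular values of the triangular part.

Wakayama (2026) also proposes choosing $T$ by prompt evidence, which makes the estimator nonlinear in $r$. The next result covers this choice.

**Proposition 4.2 (Data-dependent horizons).** Consider the instance of Thm. 4.1.

1. Any estimator $a\,\phi(a^\top J^\top r)$, with $a$ fixed and $\phi$ scalar-valued, has gain at most $1$. This includes one-dimensional TTT with evidence selection at the known noise level.
2. Let $\{M_T\}_{T\in\mathcal T}$ be a finite family of symmetric matrices of rank at most $k$. For every selector $\hat T(r)$,

$$\frac{\Gamma(M_{\hat T}J^\top r)}{\mathsf B_k}\le\frac{\pi^2}{\log^2(N+1)}+\frac{C|\mathcal T|}{k^{1/6}},$$

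where $C$ is an absolute constant.

> **Takeaway (C2): symmetry has an unbounded cost.** No rule for choosing $k$ update directions guarantees gradient descent a constant fraction of $\mathsf B_k$.

## 5 Near-optimal subspace selection for gradient updates

We now show that Thm. 4.1 describes the worst case. Our design repeatedly adds the best positive rank-one term that fits below the remaining posterior covariance on the directions informed by the prompt. It shrinks the accumulated update whenever this helps. It then returns the better of this update and a simple spectral baseline.

**Theorem 5.1 (Attainable gain).** Under Assumption 2.1, for all $1\le k\le\ell\le m$,

$$\sqrt{\frac{\mathsf B_k}{\mathsf G_\ell}}\le1+\sqrt{\frac k\ell}\left(\frac1\pi\log\min\Big\{\frac mk,\ \log\frac{e\kappa\ell}{k}\Big\}+6\right).$$

The proof shows that if no admissible rank-one term gains more than $g^2$, then the number of residual singular values near $xg$ decays at least as fast as $e^{-\pi x}$. This exponent gives the sharp constant.

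**Corollary 5.2 (The worst-case price).** Fix integers $1\le k\le m_0$ and a real $\kappa_0\ge1$. Put $\mu=\min\{m_0/k,\log(e\kappa_0)\}$. With suprema taken over all instances satisfying $k\le m\le m_0$ and $\kappa\le\kappa_0$,

$$\frac1\pi\log\mu-1\ \le\ \sup\sqrt{\frac{\mathsf B_k}{\overline{\mathsf G}_k}}\ \le\ \sup\sqrt{\frac{\mathsf B_k}{\mathsf G_k}}\ \le\ \frac1\pi\log\mu+7.$$

**The cost in directions.** On the hard instance, recovering half of $\mathsf B_k$ requires at least $k\log^2(m/k)/(2\pi^2)$ directions. Conversely, Thm. 5.1 shows that $\lceil6k(\pi^{-1}\log(m/k)+6)^2\rceil$ directions always suffice. If this number exceeds $m$, the baseline with $m$ directions already recovers the entire signal.

> **Takeaway (C3): most of the loss is avoidable.** The Bayes subspace can cost a factor of order $\kappa$. A subspace designed for gradient descent costs at most $(1+o(1))\pi^{-2}(\log\log\kappa)^2$, and no design has a smaller worst-case leading term.

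## 6 Discussion

**Novelty boundary.** Wakayama's theorem is correct for its class of estimators, and the logarithmic growth of triangular truncation is classical. Our contribution is to show that this growth is exactly the worst-case obstruction to attaining the Bayes gain by gradient updates, jointly in rank, budget and conditioning.

**Scope and future directions.** The results concern risk reduction in the linearized model, rather than ratios of total risk. The hard instances are extremely ill-conditioned, as Thm. 5.1 shows they must be. We make no running-time claim for the greedy design. The lower bound does not cover coordinate-adaptive optimizers or unrestricted dependence of the subspace on $r$.

Outside the two cases in Lemma 2.2, the positive result may use a non-orthonormal basis, which is equivalent to a fixed preconditioner. Some such freedom is necessary (Remark B.1). The exact price without it remains open.

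## A Roadmap

Sections B.1 and B.2 prove the realization lemma and the two-parameter example. Section B.3 constructs the hard instance and treats data-dependent horizons. Section B.4 proves the singular-value estimate and applies it to the greedy design.

## B Proofs (by main-text order)

### B.1 Proofs for Sec. 2

**Proof of Lemma 2.2.** Let $M$ attain $\mathsf G_k$. If $M=0$, use the empty basis. Otherwise write $M=A_0A_0^\top$ with $A_0$ of full column rank, rotated so that $A_0^\top J^\top JA_0=\operatorname{diag}(h_i)$. Since $JMJ^\top\preceq JSJ^\top\prec I$, we have $0\le h_i<1$.

Set $\lambda_i=1-(1-h_i)^{1/T}$ and $c_i=\lambda_i/h_i$, with $c_i=1/T$ when $h_i=0$. For any $\rho>0$, let

$$A=\rho^{-1/2}A_0\operatorname{diag}(\sqrt{c_i}).$$

Then $\rho A^\top J^\top JA=\operatorname{diag}(\lambda_i)\prec I$, so the step size is stable. Also $c_i\sum_{t<T}(1-\lambda_i)^t=1$, so (2) returns $M$.

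If $k=1$, choose $\rho$ to normalize $A$. Now suppose $\mathcal K=\ker J\cap\ker Q$ has dimension at least $k$. Let $A_1$ be the projection of $A$ onto $\mathcal K^\perp$, and take $\rho$ large enough that $A_1^\top A_1\preceq I$. Choose $A_2$ of the same size with orthonormal columns in $\mathcal K$. Then

$$A_1+A_2(I-A_1^\top A_1)^{1/2}$$

has orthonormal columns. Substituting it for $A$ changes neither $JA$ nor $Q^{1/2}A$, and hence preserves stability and gain. ∎

**Remark B.1 (Orthonormal bases without spare directions).** Take $J=I_k$, $\Sigma=\operatorname{diag}(4^{-i})_{i=1}^k$ and $Q=\Sigma^{-2}$. Then $\mathsf B_k\ge4k/5$. An orthonormal basis in (2) gives $M=c\Pi$ for an orthogonal projector $\Pi$. With $x_i=4^ic$,

$$\Gamma(M)\le2c\operatorname{tr}(Q\Pi\Sigma)-c^2\operatorname{tr}(Q\Pi)\le\sum_i(2x_i-x_i^2)_+<6.$$

This more restricted procedure can therefore lose a factor of order $k$.

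### B.2 Proofs for Sec. 3

**Proof of Prop. 3.1.** Here $\mathcal I=\operatorname{diag}(\kappa/(\kappa+1),1/2)$, so $\mathsf B_1=j_x^\top\mathcal Ij_x>\kappa/2$. The matrix $M=Sj_xj_x^\top S/(j_x^\top Sj_x)$ satisfies $0\preceq M\preceq S$ and $j_x^\top M=j_x^\top S$. By (1), it attains $\mathsf B_1$.

TTT along a vector $a$ depends on $r$ only through $z=a^\top J^\top r$. By Gaussian conditioning, any function of $z$ has gain at most $\|J^\top Ja\|_Q^2/\operatorname{Var}(z)$. For $a=(1,t\sqrt\kappa)^\top$ with $0\le t\le1$, this equals

$$\frac{(1+t)^2\kappa^2}{\kappa^2+\kappa+2t^2\kappa}<4.$$

The Bayes subspace corresponds to $t=1$.

For $Q=j_xj_x^\top+\epsilon I$, the Bayes direction is the leading eigenvector of $\mathcal IQ$. As $\epsilon\to0$, it converges to the direction of $\mathcal Ij_x$, which has $t=(\kappa+1)/(2\kappa)\le1$. Continuity completes the proof. ∎

### B.3 Proofs for Sec. 4

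**Proof of Thm. 4.1.**

*Step 1: a Lyapunov equation.* For $1\le i,j\le N$, let $d_i=100^i$, $D=\operatorname{diag}(d_i)$, and

$$Z_{ij}=\frac1{\pi(j-i+\frac12)},\qquad (S_0)_{ij}=\frac{Z_{ij}d_j+Z_{ji}d_i}{d_i^2+d_j^2}.$$

Since

$$\frac1{\pi(l+\frac12)}=\frac1{2\pi}\int_0^{2\pi}(-\mathrm ie^{\mathrm i\theta/2})e^{\mathrm il\theta}\,d\theta,$$

the matrix $Z$ is a Toeplitz section whose symbol has modulus one. Thus $\|Z\|\le1$. By construction, $S_0$ is symmetric and

$$S_0D^2+D^2S_0=ZD+DZ^\top. \tag{3}$$

The diagonal entries of $D^{1/2}S_0D^{1/2}$ equal $2/\pi$. Its other entries have modulus at most $(2/\pi)(1.01)10^{-|i-j|}$. Gershgorin's theorem places its spectrum in $(2/\pi)[3/4,5/4]$. Hence $S_0\succ0$, and $DS_0D$ has condition number at most $\frac53\,100^{N-1}$.

*Step 2: a large singular value.* Put $B=S_0D$, and let $Z_+$ be the upper triangular part of $Z$, including the diagonal. The matrix $B-Z_+$ has zero diagonal. Writing $t=100^{-|i-j|}$, its other entries have modulus at most $(2/\pi)(t+t^2)\le t$. Therefore $\|B-Z_+\|\le2/99$.

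Testing on the constant unit vector gives

$$\|Z_+\|\ge\frac1\pi\sum_{l=0}^{N-1}\frac{1-l/N}{l+\frac12}\ge\frac1\pi\sum_{l=1}^N\frac1l\ge\frac{\log(N+1)+1-\log2}{\pi}.$$

Consequently $b:=\|B\|>\pi^{-1}\log(N+1)$.

Now replace each of $Z,D,S_0,B$ by the direct sum of $k$ copies. All the norm bounds and (3) persist, and $s_1(B)=\dots=s_k(B)=b$.

*Step 3: the statistical instance.* Set

$$K=S_0^{1/2}D^2S_0^{1/2},\qquad R=S_0^{1/2}(I+K)^{1/2},$$

$$\Sigma=I,\qquad J=K^{1/2},\qquad Q=R^\top R.$$

The matrices $K$ and $DS_0D$ have the same eigenvalues, so $\log(e\kappa)\le5N$. Moreover,

$$RSR^\top=S_0,\qquad \operatorname{Var}(J^\top r)=K(I+K)=R^\top D^2R.$$

We may thus write $J^\top r=R^\top D\xi$ with $\xi$ standard Gaussian. Then $R\bar u=B\xi$, which gives $m=kN$ and $\mathsf B_k=kb^2$.

*Step 4: all symmetric updates.* Let $M$ be symmetric of rank at most $\ell$. Put $M'=RMR^\top$ and $L=M'D$, so that $RMJ^\top r=L\xi$. By the symmetry of $M'$ and (3),

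$$\langle B,L\rangle=\tfrac12\operatorname{tr}\big(M'(S_0D^2+D^2S_0)\big)=\langle Z,L\rangle\le\|L\|_*. \tag{4}$$

It follows from (1) that

$$\Gamma(M)=2\langle B,L\rangle-\|L\|_F^2\le\sum_{i\le\ell}\big(2s_i(L)-s_i(L)^2\big)\le\ell.$$

After appending unused parameters, the gain depends only on the original principal block of $M$. That block is still symmetric of rank at most $\ell$. ∎

**Proof of Prop. 4.2.** For part 1, assume $a\ne0$ and put $z=a^\top J^\top r$. The optimal $\phi$ is $\mathbb E[a^\top Qu\mid z]/(a^\top Qa)$, which is linear in $z$. Its gain is at most $\overline{\mathsf G}_1\le1$. For a one-dimensional subspace, the evidence covariance $(I-\rho Jaa^\top J^\top)^{-T}$ varies with $T$ only along $Ja$. The selected horizon is therefore a function of $z$.

For part 2, fix one candidate and form $L$ as in Step 4. Put $f=\|L\|_F$ and

$$q=2\langle B\xi,L\xi\rangle-\|L\xi\|^2.$$

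We bound $\mathbb E(q-k)_+$ in two ways, assuming $f>0$. Below, $C$ denotes an absolute constant that may change between occurrences.

First, write $\xi_i$ for the coordinates of $\xi$ in a right singular basis of $L$. Then

$$q\le\tilde q:=2\langle B\xi,L\xi\rangle-\sum_i\min\{s_i(L)^2,2s_i(L)\}\,\xi_i^2.$$

By (4), $\mathbb E\tilde q\le k$. The standard deviation of this Gaussian quadratic form is at most $\sqrt2(2b+2)f$. Since $b\ge2/\pi$, we obtain $\mathbb E(q-k)_+\le Cbf$.

Second, let $\Pi$ project onto the range of $L$, and set $y=\|\Pi B\xi\|$. We have $q\le y^2$, and $q>0$ requires $\|L\xi\|<2y$. Hence

$$q_+\le\sqrt2\,y^{5/2}\|L\xi\|^{-1/2}.$$

For any nonzero matrix $Y$, Jensen's inequality gives $\mathbb E\|Y\xi\|^t\le\|Y\|_F^t\,\mathbb E|\xi_1|^t$ at $t=15/2$ and $t=-3/4$. Apply Hölder's inequality with exponents $3$ and $3/2$, and use $\|\Pi B\|_F^2\le kb^2$. This yields $\mathbb Eq_+\le C(kb^2)^{5/4}f^{-1/2}$.

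The geometric mean of the two bounds, with weights $1/3$ and $2/3$, gives $\mathbb E(q-k)_+\le Cb^2k^{5/6}$. By (1), every selector has gain at most

$$\mathbb E\max_{T\in\mathcal T}q_T\le k+C|\mathcal T|b^2k^{5/6}.$$

Divide by $\mathsf B_k=kb^2$. ∎

### B.4 Proofs for Sec. 5

In the next three lemmas, $U$ and $V$ are real matrices with the same number of columns, and $B=UV^\top$. We assume that

$$2(Ua)^\top B(Va)-\|Ua\|^2\|Va\|^2\le1\qquad\text{whenever }\|a\|\le1. \tag{5}$$

This says that no admissible rank-one update has gain above one.

**Lemma B.2 (Dual certificate).** Under (5), there is a matrix $Z$ with $\|Z\|\le1$ such that $H=U^\top(B-Z)V$ satisfies $H+H^\top\preceq I$.

*Proof.* For a unit vector $a$, put $\nu=\|Ua\|\|Va\|$. Apply (5) to $a/\sqrt\nu$ if $\nu\ge1$, and to $a$ otherwise. By homogeneity, every vector $a$ then satisfies

$$(Ua)^\top B(Va)\le\|Ua\|\|Va\|+\tfrac12\|a\|^2. \tag{6}$$

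Fix $X\succeq0$ and $\epsilon>0$. Define

$$\alpha=X^{1/2}U^\top UX^{1/2}+\epsilon I,\qquad \beta=X^{1/2}V^\top VX^{1/2}+\epsilon I.$$

The positive definite matrix $W=\alpha^{-1/2}(\alpha^{1/2}\beta\alpha^{1/2})^{1/2}\alpha^{-1/2}$ satisfies $W\alpha W=\beta$. Let $(e_i)$ be an orthonormal eigenbasis of $W$ (the Fuchs–Caves measurement), and put $a_i=X^{1/2}e_i$. Then $\sum_ia_ia_i^\top=X$, and

$$\sum_i\|Ua_i\|\|Va_i\|\le\sum_i\sqrt{(e_i^\top\alpha e_i)(e_i^\top\beta e_i)}=\operatorname{tr}(W\alpha)=\|\alpha^{1/2}\beta^{1/2}\|_*.$$

By the polar decompositions of $UX^{1/2}$ and $VX^{1/2}$, the right side tends to $\|UXV^\top\|_*$ as $\epsilon\to0$. Summing (6) over the $a_i$ therefore gives

$$\langle B,UXV^\top\rangle\le\|UXV^\top\|_*+\tfrac12\operatorname{tr}X.$$

Equivalently,

$$\max_{X\succeq0,\ \operatorname{tr}X=1}\ \min_{\|Z\|\le1}\ \langle U^\top(B-Z)V,X\rangle\le\tfrac12.$$

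Both sets are compact and convex, and the objective is affine in each variable. The minimax theorem gives the required $Z$. ∎

**Lemma B.3 (Fourth moment).** Under (5), $\|B^\top B\|_F^2\le5\|B\|_F^2$.

*Proof.* Put $\Theta=B^\top B$ and $C=VV^\top$. Multiplying $H+H^\top\preceq I$ by $V$ on the left and $V^\top$ on the right gives

$$\Theta C+C\Theta\preceq B^\top ZC+CZ^\top B+C. \tag{7}$$

The range of $\Theta$ lies in that of $C$. Thus $Y=\int_0^\infty e^{-tC}\Theta e^{-tC}\,dt$ converges, is positive semidefinite, and solves $CY+YC=\Theta$. In an eigenbasis of $C$ on its range, $(CY)_{ij}=c_i\Theta_{ij}/(c_i+c_j)$. Hence $\|CY\|_F\le\|\Theta\|_F$ and $\operatorname{tr}(CY)=\|B\|_F^2/2$.

Taking the inner product of (7) with $Y$ yields

$$\|\Theta\|_F^2\le2\|B\|_F\|\Theta\|_F+\tfrac12\|B\|_F^2\le\tfrac12\|\Theta\|_F^2+\tfrac52\|B\|_F^2.\qquad∎$$

**Lemma B.4 (Singular-value count).** Assume (5). If $x\ge5$ and at least $j\ge1$ singular values of $B$ lie in $[x,x+\frac12]$, then

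$$j\le\frac{e^{-\pi(x-5)}}{10}\min\Big\{2\|B\|_F^2,\ \log_+\prod_{i\le j}\big(\|V\|\,s_i(U)\big)\Big\}. \tag{8}$$

*Proof.* Take a compact singular value decomposition $B=O_1\Lambda O_2^\top$. With $Z$ from Lemma B.2, set

$$Z_0=O_1^\top ZO_2,\qquad H_0=(\Lambda-Z_0)\Lambda,$$

$$P(\omega)=\omega^2\Lambda^{-1}-\Lambda+Z_0=(\omega^2I-H_0)\Lambda^{-1},\qquad\omega\in\mathbb C.$$

We use the exterior power $\wedge^jY$, whose norm $\prod_{i\le j}s_i(Y)$ is submultiplicative.

*Step 1: invertibility.* For $s>0$,

$$|\omega^2/s-s|^2\ge2|\omega|^2-2\operatorname{Re}(\omega^2)=4(\operatorname{Im}\omega)^2.$$

Therefore

$$s_{\min}(P(\omega))\ge2|\operatorname{Im}\omega|-1. \tag{9}$$

Cyclically permuting factors shows that $H$, $(B-Z)B^\top$ and $H_0$ have the same nonzero eigenvalues. By Lemma B.2, these have real part at most $1/2$. On

$$\Omega=\{\omega:\operatorname{Re}\omega\ge2,\ |\operatorname{Im}\omega|\le1\}$$

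we have $\operatorname{Re}(\omega^2)\ge3$, so $P$ is invertible there. Together with (9), this proves invertibility whenever $\operatorname{Re}\omega\ge2$.

Define $\Xi=\sup_{\omega\in\Omega}\log_+\|\wedge^jP(\omega)^{-1}\|$. Steps 2 and 3 bound $\Xi$ by the minimum in (8).

*Step 2: the product bound.* For $\omega\in\Omega$, Lemma B.2 gives $\|(\omega^2I-H)^{-1}\|\le2/5$. Two applications of the identity $(zI-XY)^{-1}X=X(zI-YX)^{-1}$ give

$$V(\omega^2I-H)^{-1}U^\top=B^\top\big(\omega^2I-(B-Z)B^\top\big)^{-1}=O_2P(\omega)^{-1}O_1^\top.$$

Thus $s_i(P(\omega)^{-1})\le\|V\|s_i(U)$, as required.

*Step 3: the Frobenius bound.* In a complex Schur basis of $H_0$, write

$$\omega^2I-H_0=\Delta(I-Y),$$

with $\Delta$ diagonal and $Y$ strictly upper triangular. On $\Omega$, we have $\|\Delta^{-1}\|\le1/2$ and $\|Y\|_F\le\|H_0\|_F/2$.

The singular values $\sigma_i$ of $I-Y$ satisfy $\prod_i\sigma_i=1$ and $\sum_i(\sigma_i^2-1)=\|Y\|_F^2$. Also,

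$$\log_+\frac1{2\sigma}\le\frac{\sigma^2-1}{2}-\log\sigma\qquad(\sigma>0).$$

It follows that

$$\log\|\wedge^j(\omega^2I-H_0)^{-1}\|\le\sum_i\log_+\frac1{2\sigma_i}\le\tfrac12\|Y\|_F^2\le\tfrac18\|H_0\|_F^2.$$

Lemma B.3 gives $\|H_0\|_F^2\le2\|\Lambda^2\|_F^2+2\|\Lambda\|_F^2\le12\|B\|_F^2$. The inequality $\log s\le s^2/4$ gives $\log\|\wedge^j\Lambda\|\le\|B\|_F^2/4$. Since $P(\omega)^{-1}=\Lambda(\omega^2I-H_0)^{-1}$, we conclude that $\Xi\le2\|B\|_F^2$.

*Step 4: the maximum principle.* Put $\delta=2e^{-\pi(x-4)}$, so that $\delta<e^{-\pi(x-5)}/10$. On the region $\{\operatorname{Re}w\ge0,\ |w|\ge\delta\}$, define

$$\omega(w)=x-2+w+\frac1\pi\log\frac w2,\qquad v(w)=\log\big\|\wedge^j\big(2wP(\omega(w))^{-1}\big)\big\|,$$

using the principal logarithm. Throughout the region, $\operatorname{Re}\omega(w)\ge2$. Hence $v$ is continuous, and it is subharmonic in the interior as the log-norm of a holomorphic matrix function. Its boundary behavior is as follows.

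- At $w=\mathrm it$, we have $|\operatorname{Im}\omega(w)|=|t|+\frac12$. Thus $v(w)\le0$ by (9).
- On the semicircle $|w|=\delta$, we have $\omega(w)\in\Omega$ and $|2w|\le1$. Thus $v(w)\le\Xi$.
- At infinity, $P(\omega(w))^{-1}=O(|w|^{-2})$. Thus $v(w)\to-\infty$.

The harmonic function

$$h(w)=\frac2\pi\big(\arg(w+\mathrm i\delta)-\arg(w-\mathrm i\delta)\big)$$

is positive in the right half-plane and equals $1$ on the open semicircle. The maximum principle gives $v\le\Xi h$. In particular,

$$v(2)\le\frac{4\Xi}{\pi}\arctan\frac\delta2\le\frac2\pi\Xi\delta.$$

Finally, $\omega(2)=x$. For $s\in[x,x+\frac12]$, we have $|x^2/s-s|\le2(s-x)\le1$. Thus $P(x)$ has norm at most $2$ on a $j$-dimensional subspace. This gives $s_j(4P(x)^{-1})\ge2$, and so $v(2)\ge j\log2$. Since $\log2>2/\pi$, we obtain $j\le\Xi\delta$, which proves (8). ∎

**Proof of Thm. 5.1.**

*Step 1: coordinates.* Take a compact singular value decomposition $J\Sigma^{1/2}=O_1VO_2^\top$. The matrix $V$ is positive and diagonal, and $V^2$ has condition number $\kappa$. Set

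$$F=\Sigma^{1/2}O_2(I+V^2)^{-1/2},\qquad U=Q^{1/2}F,\qquad B=UV.$$

Direct calculation gives

$$FF^\top\preceq S,\qquad FF^\top J^\top=SJ^\top,\qquad \operatorname{Var}(F^\top J^\top r)=V^2.$$

Hence $BB^\top=\mathcal I_Q$ and $\operatorname{rank}U=m$. By (1), the update $M=FXF^\top$ has gain

$$\gamma(X)=\|B\|_F^2-\|B-UXV\|_F^2.$$

It is feasible for $\mathsf G_\ell$ whenever $0\preceq X\preceq I$ and $\operatorname{rank}X\le\ell$.

*Step 2: a spectral baseline.* Let $e_1,\dots,e_m$ be the right singular vectors of $U$ with nonzero singular values. The terms of

$$B=\sum_{i\le m}(Ue_i)(Ve_i)^\top$$

are orthogonal in the Frobenius inner product. The $i$th term has squared norm at least $s_i(U)^2\|V\|^2/\kappa$. Take $X$ to be the projector onto the $e_i$ belonging to the $\ell$ largest terms. Its gain $G_0$ satisfies

$$G_0\ge\frac\ell m\|B\|_F^2,\qquad G_0\ge\frac{\|V\|^2}{\kappa}\sum_{i\le\ell}s_i(U)^2. \tag{10}$$

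*Step 3: greedy selection.* Start from $X_0=0$. Given $X_t$, choose $z$ to maximize $\gamma(X_t+zz^\top)$ subject to $zz^\top\preceq I-X_t$. Set $X_{t+1}=c(X_t+zz^\top)$, where $c\in[0,1]$ maximizes the gain.

Then $0\preceq X_t\preceq I$, $\operatorname{rank}X_t\le t$, and the gains are nondecreasing. Further shrinking cannot improve $X_t$, so $\langle B,UX_tV\rangle\ge\|UX_tV\|_F^2$. Consequently,

$$\|UX_tV\|_F^2\le\gamma(X_t). \tag{11}$$

Let $G=\max\{G_0,\gamma(X_\ell)\}\le\mathsf G_\ell$ and $g=\sqrt{G/\ell}>0$. Some $t<\ell$ satisfies $\gamma(X_{t+1})-\gamma(X_t)\le g^2$. For this $t$, define

$$U'=g^{-1}U(I-X_t)^{1/2},\qquad V'=V(I-X_t)^{1/2},$$

$$B'=U'V'^\top=(B-UX_tV)/g.$$

Every $z=(I-X_t)^{1/2}a$ with $\|a\|\le1$ was admissible at step $t$, and so increases the gain by at most $g^2$. This is precisely (5) for $(U',V',B')$.

*Step 4: the residual spectrum.* Since $\gamma(X_t)\ge0$, (10) gives

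$$\|B'\|_F^2\le m,\qquad \|V'\|^2\sum_{i\le\ell}s_i(U')^2\le\kappa\ell.$$

The average of the first $j$ numbers $\|V'\|^2s_i(U')^2$ is therefore at most

$$\kappa\max\{1,\ell/j\}\le(\kappa\ell/k)\max\{1,k/j\}.$$

By the arithmetic–geometric mean inequality and $j\log_+(k/j)\le k$,

$$\log_+\prod_{i\le j}\big(\|V'\|s_i(U')\big)\le\frac j2\log\frac{\kappa\ell}k+\frac k2.$$

Put $\mu=\min\{m/k,\log(e\kappa\ell/k)\}\ge1$ and $x_1=5+\pi^{-1}\log\mu$. For $x\ge x_1$, let $j$ count the singular values of $B'$ in $[x,x+\frac12]$, and write $\eta=e^{-\pi(x-x_1)}\le1$. Lemma B.4 gives

$$j\le\frac{\eta}{10\mu}\min\Big\{2m,\ \frac j2\log\frac{\kappa\ell}k+\frac k2\Big\}.$$

If $\mu=m/k$, then $j\le k\eta/5$. Otherwise $j\le j/20+k\eta/20$, which implies the same bound. Summing over consecutive intervals,

$$\sum_i(s_i(B')-x_1)_+^2\le\frac k5\sum_{l\ge0}e^{-\pi l/2}\frac{(l+1)^2}{4}<k.$$

For the norm $\|Y\|_{(k)}=(\sum_{i\le k}s_i(Y)^2)^{1/2}$, it follows that $\|B'\|_{(k)}\le\sqrt k(x_1+1)$. Combining this with (11),

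$$\sqrt{\mathsf B_k}=\|B\|_{(k)}\le\|UX_tV\|_F+g\|B'\|_{(k)}\le\sqrt G\left(1+\sqrt{k/\ell}\,(x_1+1)\right).$$

Since $G\le\mathsf G_\ell$, the theorem follows. ∎

**Proof of Cor. 5.2.** The upper bound is Thm. 5.1 with $\ell=k$. The lower bound is trivial when $\mu<5$. Otherwise, apply Thm. 4.1 with $N=\lfloor\mu/5\rfloor$. That instance satisfies $k\le m\le m_0$ and $\kappa\le\kappa_0$, and

$$\sqrt{\mathsf B_k/\overline{\mathsf G}_k}>\frac1\pi\log(N+1)>\frac1\pi\log\frac\mu5>\frac1\pi\log\mu-1.\qquad∎$$
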